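# A short proof of the tight bound for convex optimization with outlier noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an $\alpha$-strongly convex, $\beta$-smooth function from function values that an adversary may alter on a set with the volume of a radius-$K$ ball. De, Khanna, Li and Nikpey (NeurIPS 2021) showed that, in dimension at least logarithmic in $\beta/\alpha$, the best achievable distance to the minimizer is $\Theta(\sqrt{\beta/\alpha}\,K)$, and that it is achievable in polynomial time.

We give short, elementary proofs of both halves of this theorem. The lower bound comes from adding one explicit bump to a quadratic. The upper bound comes from a single loop of gradient descent which, with high probability, never reads a corrupted value. This also reduces the dependence of the query complexity on $\beta/\alpha$ from quadratic to nearly linear.

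## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly convex and $\beta$-smooth, with minimizer $x^*$ and condition number $\kappa=\beta/\alpha$. In the *outlier noise* model of De, Khanna, Li and Nikpey [1], an adversary fixes a set $C$ whose volume is at most that of a ball of radius $K$, and a function $\hat f$ that equals $f$ outside $C$. An algorithm is given $\alpha,\beta,K$, a point $x_0$ and a bound $R_0\ge\|x_0-x^*\|$. It may query values of $\hat f$, and must output a point near $x^*$.

The main result of [1] is that the optimal distance is $\Theta(\sqrt\kappa K)$. The lower bound [1, Theorem 3.1] is for $d\ge1+\log\kappa$. The matching algorithm has two stages:

- The first reaches distance $10000\kappa K$ for any $d\ge2$, using $\tilde O(d\kappa\log\frac{R_0}{\kappa K}\log\frac1\delta)$ queries for failure probability $\delta$ [1, Theorem 4.2].
- The second assumes $d\ge100\log(\kappa+1)$. It reaches distance $1000\sqrt\kappa K$ with probability $1-2^{-d/8}$, using $\tilde O(d\kappa^2)$ further queries. Repetition raises the probability to $1-\delta$ [1, Theorem 5.1 and Corollary E.2].

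We know of no proof of these results other than the original one.

### 1.1 Our results

We reprove all of these guarantees, in the following form.

**Theorem 1.1 (Lower bound).** *Let $\kappa\ge4$, $d\ge\log\kappa$ and $K>0$. Some pair of $\alpha$-strongly convex, $\beta$-smooth functions agree outside an ellipsoid with the volume of a radius-$K$ ball, and have minimizers at least $\frac1{16}\sqrt\kappa K$ apart.*

Section 3 also covers $1<\kappa<4$, with a constant of order $\kappa-1$.

**Theorem 1.2 (Upper bound).** *Let $\delta\in(0,1)$, and write $N(\varepsilon)=d\kappa\log(2+R_0/\varepsilon)$. There are polynomial-time randomized algorithms whose output $\hat x$ satisfies the following.*

1. *If $d\ge10+2\log\kappa$, then $\|\hat x-x^*\|\le16\sqrt\kappa K$ with probability at least $1-2^{-d/2}$, after $O(N(\sqrt\kappa K))$ queries.*
2. *If $d\ge10+2\log\kappa$, then $\|\hat x-x^*\|\le48\sqrt\kappa K$ with probability at least $1-\delta$, after $O(N(\sqrt\kappa K)\log\frac2\delta)$ queries.*
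3. *If $d\ge2$, then $\|\hat x-x^*\|\le300\kappa K$ with probability at least $1-\delta$, after $O(N(\kappa K)\log\frac2\delta)$ queries.*

The hypothesis of parts 1 and 2 is weaker than $d\ge100\log(\kappa+1)$. In the setting of the second stage of [1], where $R_0=10000\kappa K$, part 1 uses $O(d\kappa\log(2\kappa))$ queries in place of $\tilde O(d\kappa^2)$.

### 1.2 Our techniques

**Lower bound.** As in [1], we first build two well-conditioned functions that agree outside the unit ball, and then stretch the ball into an ellipsoid. In [1], the first step extends the convex interpolation theory of [10] to an infinite set of points and glues the interpolant to a quadratic. We replace this step by a formula.

**Upper bound.** The algorithm of [1] is built to survive corrupted answers. It recovers gradients from linear systems containing false equations, and clusters these gradients in its first stage. In its second stage it averages them, and the analysis uses a smoothed version of $f$ and a vector Bernstein inequality.

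We keep one idea from that algorithm, which is to measure the gradient at a random point near the iterate. We combine it with two observations.

- At distance at most $R$ from $x^*$, a gradient measured at *any* point within about $R/\sqrt\kappa$ of the iterate is good enough for a descent step. This is known from work on shifted gradients [2, 6, 9], and we include the short proof. It removes the averaging and the smoothing.
- The sampling radius can therefore start large and shrink geometrically with $R$. The probabilities of hitting $C$ then form a geometric series, whose sum is bounded independently of $R_0$. So one union bound covers the whole run, and no error correction is needed.

**Organization.** Section 2 collects two standard facts. Section 3 proves the lower bound, and Section 4 gives the algorithm and its analysis. Section 5 notes an open question, and Appendix A discusses further related work.

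## 2 Preliminaries

Norms are Euclidean, $\log$ is in base 2, $e_1,\dots,e_d$ is the standard basis, and $a_+=\max\{a,0\}$. We write $\mathcal B(x,r)$ for the closed ball of radius $r$ about $x$. As in [1], algorithms compute with real numbers and can sample uniformly from a ball.

A differentiable function $f$ is *$\alpha$-strongly convex* if $f(x)-\frac\alpha2\|x\|^2$ is convex, and *$\beta$-smooth* if $\nabla f$ is $\beta$-Lipschitz. Integrating the gradient along a segment gives the usual quadratic bounds.

**Fact 2.1.** *For such an $f$ and all $y,z\in\mathbb R^d$,*
$$\frac\alpha2\|z-y\|^2\le f(z)-f(y)-\nabla f(y)^\top(z-y)\le\frac\beta2\|z-y\|^2 .$$

In the lower bound we check both properties through the Hessian.

**Fact 2.2.** *Let $f$ be $C^1$. Suppose that, off the boundary of some ellipsoid, $f$ is $C^2$ with $\alpha I\preceq\nabla^2f\preceq\beta I$. Then $f$ is $\alpha$-strongly convex and $\beta$-smooth.*

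*Proof.* A segment from $x$ to $y\neq x$ meets the boundary at most twice. Hence $\nabla f(y)-\nabla f(x)=H(y-x)$, where $H$ is the average Hessian along the segment and satisfies $\alpha I\preceq H\preceq\beta I$. So $\nabla f$ is $\beta$-Lipschitz, and $f(x)-\frac\alpha2\|x\|^2$ has a monotone gradient and is convex. $\square$

## 3 An $\Omega(\sqrt{\beta/\alpha}\,K)$ lower bound

We prove a bound that holds in every dimension.

**Theorem 3.1.** *Let $0<\alpha<\beta$, $K>0$ and $\theta=\min\{\frac12,\frac{\kappa-1}{\kappa+2}\}$. There are $\alpha$-strongly convex, $\beta$-smooth functions $f_0,f_1$ on $\mathbb R^d$ that agree outside an ellipsoid with the volume of a radius-$K$ ball, and whose minimizers are at distance*
$$D\ge\frac{3\theta}{16}\,\kappa^{\frac12-\frac1{2d}}K .$$

We begin with the unit ball. Let $w=(\frac12-\frac{3\theta}8)e_1$, and define
$$F_0(z)\stackrel{\rm def}{=}\frac12\|z-w\|^2,\qquad F_1(z)\stackrel{\rm def}{=}F_0(z)+\frac\theta4\,(1-\|z\|^2)_+^2 .$$

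**Lemma 3.2.** *The functions $F_0,F_1$ are $C^1$, and their gradients vanish at $w$ and $\frac12e_1$ respectively. Off the unit sphere, both Hessians lie between $(1-\theta)I$ and $(1+2\theta)I$.*

*Proof.* The claims about $F_0$ are clear. The gradient
$$\nabla F_1(z)=z-w-\theta(1-\|z\|^2)_+\,z$$
is continuous and vanishes at $\frac12e_1$. The Hessian of $F_1$ is $I$ for $\|z\|>1$. For $\|z\|<1$ it is
$$(1-\theta)I+\theta\big(\|z\|^2I+2zz^\top\big),$$
and $0\preceq\|z\|^2I+2zz^\top\preceq3I$. $\square$

We now stretch the first coordinate, following [1].

*Proof of Theorem 3.1.* The choice of $\theta$ gives $\lambda\stackrel{\rm def}{=}\frac{1+2\theta}{1-\theta}=\min\{4,\kappa\}$. Put $s=\sqrt{\kappa/\lambda}\ge1$ and $b=Ks^{-1/d}$, and let
$$A\stackrel{\rm def}{=}\operatorname{diag}(sb,b,\dots,b),\qquad f_i(x)\stackrel{\rm def}{=}\frac{\beta b^2}{1+2\theta}\,F_i(A^{-1}x).$$
The two functions agree outside the ellipsoid $A\,\mathcal B(0,1)$, which has the required volume because $\det A=K^d$.

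By Lemma 3.2, off the boundary of this ellipsoid we have
$$\alpha I=\frac{\beta}{\lambda s^2}I\preceq\frac{\beta b^2}{\lambda}A^{-2}\preceq\nabla^2f_i\preceq\beta b^2A^{-2}\preceq\beta I .$$
So both functions are $\alpha$-strongly convex and $\beta$-smooth, by Fact 2.2. Their minimizers are $Aw$ and $\frac12Ae_1$, at distance $\frac{3\theta}8s^{1-1/d}K$. The bound follows from $s\ge\sqrt\kappa/2$. $\square$

*Proof of Theorem 1.1.* Here $\theta=\frac12$ and $\kappa^{-1/(2d)}\ge2^{-1/2}>\frac23$, so $D\ge\frac1{16}\sqrt\kappa K$. $\square$

The oracle $\hat f=f_0$ is a legal corruption of both $f_0$ and $f_1$. Start any algorithm at the midpoint of the two minimizers, with $R_0\ge D/2$. For one of the two functions it errs by at least $D/2$ with probability at least $\frac12$, however many queries it makes.

**Remark 3.3.** The statement of [1, Theorem 3.1] allows $\alpha=\beta$, but its proof requires $\beta\ge64\alpha$. The case $\alpha=\beta$ must be excluded. Both functions are then quadratics by Fact 2.1, and quadratics that agree outside a bounded set are equal.

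## 4 An $O(\sqrt{\beta/\alpha}\,K)$-close algorithm

The algorithm takes a target distance $\varepsilon>0$. Its schedule is fixed in advance:
$$q\stackrel{\rm def}{=}1-\frac1{32\kappa},\qquad R_t\stackrel{\rm def}{=}q^tR_0,\qquad r_t\stackrel{\rm def}{=}\frac{R_t}{4\sqrt\kappa},\qquad\tau_t\stackrel{\rm def}{=}\frac{R_t}{8\kappa\sqrt d}.$$
Let $T$ be the least nonnegative integer with $R_T\le\varepsilon$.

> **Algorithm** SHIFTEDGD$(\varepsilon)$
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $u_t$ uniformly from $\mathcal B(0,1)$, independently of earlier draws, and set $y_t=x_t+r_tu_t$.
> 2. Let $g_t$ be the vector whose $i$th coordinate is $\big(\hat f(y_t+\tau_te_i)-\hat f(y_t)\big)/\tau_t$.
> 3. Set $x_{t+1}=x_t-\frac1{2\beta}g_t$.
>
> Return $x_T$.

**Theorem 4.1.** *For every $d\ge1$ and $\varepsilon>0$, SHIFTEDGD$(\varepsilon)$ uses $O(N(\varepsilon))$ queries, samples and arithmetic operations. Its output is within $\varepsilon$ of $x^*$, except with probability at most*
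$$32\kappa\left(\frac{8\sqrt\kappa K}{\varepsilon}\right)^d. \tag{1}$$

We first analyze one step that uses the exact gradient at a shifted point. Up to constants, this is the noiseless case of the descent lemma of Stich and Karimireddy [9]; see also [2, 6].

**Lemma 4.2.** *For any $x,y\in\mathbb R^d$, the point $x^+=x-\frac1{2\beta}\nabla f(y)$ satisfies*
$$\|x^+-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|x-x^*\|^2+2\|x-y\|^2 .$$

*Proof.* The upper bound of Fact 2.1 at $z=x^+$ and the lower bound at $z=x^*$ give
$$0\le f(x^+)-f(x^*)\le\nabla f(y)^\top(x^+-x^*)+\frac\beta2\|x^+-y\|^2-\frac\alpha2\|y-x^*\|^2. \tag{2}$$
Expanding the squared norm of $x-x^*=(x-x^+)+(x^+-x^*)$, we get
$$\begin{aligned}
\|x^+-x^*\|^2&=\|x-x^*\|^2-\|x-x^+\|^2-\tfrac1\beta\nabla f(y)^\top(x^+-x^*)\\
&\le\|x-x^*\|^2-\|x-x^+\|^2+\tfrac12\|x^+-y\|^2-\tfrac1{2\kappa}\|y-x^*\|^2&&\text{(by (2))}\\
&\le\|x-x^*\|^2+\|x-y\|^2-\tfrac1{2\kappa}\big(\tfrac12\|x-x^*\|^2-\|x-y\|^2\big).
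\end{aligned}$$
The last line uses $\frac12\|v+v'\|^2\le\|v\|^2+\|v'\|^2$ twice. Since $\kappa\ge1$, the lemma follows. $\square$

It follows that, without corruption, the algorithm succeeds for every choice of the shifts.

**Lemma 4.3.** *If $\hat f=f$, then $\|x_t-x^*\|\le R_t$ for all $0\le t\le T$.*

*Proof.* The claim holds for $t=0$. Assume it for some $t<T$, and let $x^+=x_t-\frac1{2\beta}\nabla f(y_t)$. By Lemma 4.2,
$$\|x^+-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)R_t^2+2r_t^2=\Big(1-\frac1{8\kappa}\Big)R_t^2\le\Big(1-\frac1{16\kappa}\Big)^2R_t^2 .$$
By Fact 2.1, each coordinate of $g_t-\nabla f(y_t)$ has absolute value at most $\beta\tau_t/2$. Hence
$$\|x_{t+1}-x^+\|\le\frac{\sqrt d\,\tau_t}4=\frac{R_t}{32\kappa}.$$
The triangle inequality gives $\|x_{t+1}-x^*\|\le(1-\frac1{32\kappa})R_t=R_{t+1}$. $\square$

It remains to bound the chance of meeting the corrupted set.

*Proof of Theorem 4.1.* Each iteration takes one sample, $d+1$ queries and $O(d)$ operations. Either $T=0$ or $T\le\lceil32\kappa\ln(R_0/\varepsilon)\rceil$, which gives the cost.

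Consider the *clean run*, which uses the same $u_0,u_1,\dots$ but queries $f$ in place of $\hat f$. If none of its queries lies in $C$, then the actual run coincides with it step by step, and succeeds by Lemma 4.3.

In the clean run, $x_t$ is determined by $u_0,\dots,u_{t-1}$. Given these, each of the $d+1$ query points of iteration $t$ is uniform in a ball of radius $r_t$. It therefore lies in $C$ with probability at most $(K/r_t)^d$. By the minimality of $T$, we have $r_{T-1-j}>q^{-j}\varepsilon/(4\sqrt\kappa)$ for $0\le j<T$. So the clean run meets $C$ with probability at most
$$(d+1)\sum_{t<T}\Big(\frac K{r_t}\Big)^d\le(d+1)\Big(\frac{4\sqrt\kappa K}\varepsilon\Big)^d\sum_{j\ge0}q^{jd}.$$
This is at most (1), because $d+1\le2^d$ and $\sum_jq^{jd}\le\frac1{1-q}=32\kappa$. $\square$

To reach an arbitrary confidence we use the classical majority rule of Nemirovski and Yudin [7], which also appears in [1].

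**Corollary 4.4 (Of Theorem 4.1).** *Suppose that (1) is at most $\frac14$, and let $m=\lceil8\ln(1/\delta)\rceil$. Then $m$ runs of SHIFTEDGD$(\varepsilon)$ and $O(dm^2)$ further operations give a point within $3\varepsilon$ of $x^*$ with probability at least $1-\delta$.*

*Proof.* Make the runs independently. Return any output that is within $2\varepsilon$ of more than half of the outputs, or an arbitrary point if there is none.

By Hoeffding's inequality, more than half of the outputs lie in $\mathcal B(x^*,\varepsilon)$, except with probability $e^{-m/8}\le\delta$. When this happens, each of those outputs qualifies. Since two majorities intersect, every qualifying output is within $2\varepsilon$ of a point of $\mathcal B(x^*,\varepsilon)$. $\square$

*Proof of Theorem 1.2.* If $d\ge10+2\log\kappa$, take $\varepsilon=16\sqrt\kappa K$. Then (1) equals $32\kappa\,2^{-d}\le2^{-d/2}\le\frac14$. Theorem 4.1 gives part 1, and Corollary 4.4 gives part 2.

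If $d\ge2$, take $\varepsilon=100\kappa K$. Then (1) is at most $32\kappa\,(0.08/\sqrt\kappa)^2<\frac14$, and Corollary 4.4 gives part 3. $\square$

## 5 Future directions

In any dimension, Corollary 4.4 with $\varepsilon=8(128\kappa)^{1/d}\sqrt\kappa K$ achieves distance $O(\kappa^{1/2+1/d}K)$. For $\kappa\ge4$, Theorem 3.1 gives a lower bound of $\Omega(\kappa^{1/2-1/(2d)}K)$. These match up to constants when $d=\Omega(\log\kappa)$. We do not determine the optimal distance for smaller $d$.

## A Other related work

The work closest to our analysis concerns gradients evaluated away from the iterate. Devolder, Glineur and Nesterov [2] treat a shifted point as an example of an inexact oracle for a strongly convex function. Mania et al. [6] use perturbed iterates to model asynchronous updates, and Stich and Karimireddy [9] apply the method to delayed and compressed updates. In those papers the shift is an error to be tolerated. Here it is introduced on purpose, at the largest scale that Lemma 4.2 permits, to keep the queries out of the corrupted set.

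Other adversarial models restrict the noise in different ways. Singer and Vondrák [8] and Li and Risteski [5] allow an error at every point but bound its magnitude. In robust stochastic optimization [3, 4], the adversary replaces a fraction of the sampled loss functions. In neither model can the algorithm avoid the corruption by choosing where to query, which is what the volume bound allows in Section 4.
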